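# The logarithmic barrier as a smoothing parameter in sparse covariance estimation

Claude

*Autonomous unpublished manuscript*

## Summary

The positive definite covariance estimator of Rothman (2012) has a lasso parameter $\lambda$ and a barrier parameter $\tau$. The second is usually treated as a numerical device and set close to zero. We ask which value is statistically best when population eigenvalues may be arbitrarily small. A suitably large barrier gives spectral norm consistency on all covariance graphs of subexponential growth, provided that $\log p=o(n)$. If balls of radius $r$ contain $O(r^d)$ variables, for an integer $d\ge2$, then up to logarithmic factors the choice $\tau=(n^{-1}\log p)^{2/(d+2)}$ gives the rate $(n^{-1}\log p)^{1/(d+2)}$. A matching lower bound holds simultaneously for all $\tau$ and all $\lambda$ above the noise level. For $d\ge3$ the best barrier is polynomially larger than existing theory permits, and it improves polynomially on a hard semidefiniteness constraint.

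*Some key words*: Barrier function; Covariance graph; Rate of convergence; Soft thresholding; Spectral norm.

## 1. Introduction

Thresholding estimates a sparse covariance matrix at the optimal spectral norm rate (Bickel & Levina, 2008; Rothman et al., 2009; Cai & Zhou, 2012), but the estimate can be indefinite. This happens when the population matrix has eigenvalues no larger than the estimation error. We study the logarithmic barrier remedy in that situation.

For a matrix $M$, write $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ for its spectral norm, Frobenius norm and largest absolute row sum. Write $|M|_1$ and $|M|_\infty$ for the sum and maximum of its absolute entries. The diagonal part is $M^+$, the off-diagonal part is $M^-$, and the Moore–Penrose inverse is $M^\dagger$. The smallest eigenvalue is $\varphi_{\min}(M)$, and $\langle M,M'\rangle=\mathrm{tr}(M^{\mathrm T}M')$.

Let $S$ and $R$ be the sample covariance and correlation matrices of $n$ observations on $p$ variables, with population versions $\Sigma_0$ and $\Theta_0$. Rothman (2012) introduced

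$$\hat\Theta_{\lambda,\tau}=\underset{\Theta\succ0}{\mathrm{argmin}}\,\bigl(\|\Theta-R\|_F^2/2-\tau\log\det\Theta+\lambda|\Theta^-|_1\bigr),\qquad \hat\Sigma_{\lambda,\tau}=(S^+)^{1/2}\hat\Theta_{\lambda,\tau}(S^+)^{1/2},\tag{1}$$

and recommended $\tau=10^{-4}$. For $\tau=0$ we minimize over $\Theta\succeq0$, which gives the semidefinite estimator of Xue et al. (2012) on the correlation scale.

If $\Sigma_0$ has $s$ nonzero off-diagonal entries, Rothman (2012) bounded the spectral norm error by $O_P[\{n^{-1}(s+1)\log p\}^{1/2}]$. That result needs $\tau$ to be small and $\varphi_{\min}(\Sigma_0)$ to be bounded away from zero. Xue et al. (2012) observed that soft thresholding is then already positive definite with high probability. They dropped the barrier and the eigenvalue bound, and obtained a Frobenius norm bound of order $\{n^{-1}(s+p)\log p\}^{1/2}$. Neither bound tends to zero when $s\ge n$. Liu et al. (2014) reached the minimax spectral norm rate with an eigenvalue constraint, again for well-conditioned matrices.

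One can also shrink the thresholded matrix towards a multiple of the identity, which preserves its rate (Choi et al., 2019). Our lower bounds therefore concern the estimator (1) and are not minimax bounds. In this respect they resemble the result of Soloff et al. (2020) on sign-constrained maximum likelihood.

These analyses regard the barrier only as a source of bias. Our interest is in whether it can also reduce the error, and in how large it should then be. We prove a spectral norm bound that involves neither $s$ nor $\varphi_{\min}(\Sigma_0)$. It requires a lower bound on $\tau$, and we show that this requirement is sharp up to a logarithmic factor.

## 2. The statistical effect of the barrier

### 2·1. Deterministic bounds

Define

$$f(x)=\{(x^2+4\tau)^{1/2}+x\}/2,\qquad g(x)=f(-x)=f(x)-x,$$

so that $f(x)g(x)=\tau$. These functions act on symmetric matrices through their eigenvalues. As Rothman (2012) noted, $\hat\Theta_{0,\tau}=f(R)$. The barrier alone thus moves a zero eigenvalue to $\tau^{1/2}$.

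The covariance graph joins $i\ne j$ when $\theta_{0ij}\neq0$. Let $\rho$ be its shortest path distance, and let

$$V(r)=\max_i\#\{j:\rho(i,j)\le r\}$$

be its growth function. The graph is unknown, and $V$ does not depend on the labelling of the variables. In this subsection $\Theta_0$ may be singular, $R$ is any symmetric matrix with unit diagonal, and $\hat\Theta=\hat\Theta_{\lambda,\tau}$. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $K_1$ with the following property. Let $\Theta_0$ be a correlation matrix, let $0<\tau\le1$ and $0<\lambda\le1/2$, and put*

$$V_*=V\{K_1\|\Theta_0\|^{1/2}\tau^{-1/4}\log(1/\lambda)\}.$$

*If $|R-\Theta_0|_\infty\le\lambda/2$ and*

$$K_1\lambda V_*\le\tau^{1/2},\tag{2}$$

*then*

(i) $\|\hat\Theta-f(\Theta_0)\|\le K_1\lambda V_*/2$;

(ii) $\|\hat\Theta-\Theta_0\|\le3\tau^{1/2}/2$ *and* $\varphi_{\min}(\hat\Theta)\ge\tau^{1/2}/2$;

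(iii) *each row of $\hat\Theta$ has at most $16\tau/\lambda^2$ nonzero entries at positions where $\Theta_0$ is zero.*

Informally, the barrier spreads each row over graph distance $\tau^{-1/4}$, which plays the role of a bandwidth. The penalty changes each entry within that distance by about $\lambda$. Condition (2) says that the total change is below the eigenvalue floor $\tau^{1/2}$.

When $V(r)=O(r^d)$, the condition is $\tau\gtrsim\lambda^{4/(d+2)}$, apart from a logarithm. To describe what happens below this level, define

$$\ell_d(\lambda,\tau)=\min\bigl\{1,\ \tau^{1/2}+\lambda^{1/2}(\lambda+\tau^{1/2})^{(2-d)/4}\bigr\}.$$

**Theorem 2.** *For each integer $d\ge1$ there are positive constants $b_0$, $c_0$ and $\eta\le1/2$ with the following property. For all $\lambda>0$ and $\tau\ge0$ there is a correlation matrix $\Theta_0$, of order at most $5\max(1,\lambda^{-d/2})$ and with $V(r)\le b_0r^d$ for $r\ge1$, such that*

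$$|R-\Theta_0|_\infty\le\eta\lambda\quad\text{implies}\quad\|\hat\Theta-\Theta_0\|\ge c_0\,\ell_d(\lambda,\tau).$$

If $\lambda\to0$ and $\tau=o\{\lambda^{4/(d+2)}\}$, then $\tau^{1/2}=o\{\ell_d(\lambda,\tau)\}$. Hence (2) cannot be weakened by more than a logarithmic factor, for any $d$. For $d\ge2$ and $\lambda\le1$, considering separately $\tau$ above and below $\lambda^{4/(d+2)}$ gives

$$\inf_{\tau\ge0}\ell_d(\lambda,\tau)\ge2^{(2-d)/4}\lambda^{2/(d+2)}.\tag{3}$$

Soft thresholding is known to make some sparse positive definite matrices indefinite (Guillot & Rajaratnam, 2015). The proof of Theorem 2 shows that a barrier of insufficient size can itself cause this. It creates nonzero entries in many small groups of variables, and shrinking those entries pushes down an eigenvalue whose eigenvector is spread over all the groups. The estimator compensates with one large clique of false correlations.

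### 2·2. Asymptotic analysis

Let the observations be independent copies of a mean zero vector $(X_{(1)},\ldots,X_{(p)})^{\mathrm T}$. Let $n,p\to\infty$ with $\log p=o(n)$, and set $\lambda_n=K_2(n^{-1}\log p)^{1/2}$.

*Assumption* 1. There are positive constants $\kappa_1,\kappa_2,t_0$ such that $E(X_{(j)}^2)\ge\kappa_1$ and $E\{\exp(t_0X_{(j)}^2)\}\le\kappa_2$ for every $j$.

*Assumption* 2. There are a constant $b$ and an integer $d\ge1$ such that $V(r)\le br^d$ for all $r\ge1$.

Assumption 2 holds, for example, for a nonstationary random field on $\mathbb Z^d$ with a bounded range of dependence, observed at unknown sites. No lower bound is placed on the eigenvalues.

**Theorem 3.** *Let $K_2$ and $K_3$ be sufficiently large constants, and put $\tau_n=K_3\{\lambda_n\log^d(1/\lambda_n)\}^{4/(d+2)}$.*

(i) *Under Assumptions 1 and 2 there is a constant $C$ such that, with probability tending to one,*

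$$\|\hat\Sigma_{\lambda_n,\tau}-\Sigma_0\|\le C\tau^{1/2}\quad\text{for all }\tau\in[\tau_n,1].$$

(ii) *If $d\ge2$, $b\ge b_0$ and $p\ge n^{(d+3)/4}$, there are positive definite matrices $\Sigma_0$ satisfying Assumption 2 and constants $c,c'>0$ such that, for Gaussian data and with probability tending to one,*

$$\|\hat\Sigma_{\lambda,\tau}-\Sigma_0\|\ge c\,\ell_d(\lambda,\tau)\ge c'(n^{-1}\log p)^{1/(d+2)}\quad\text{for all }\lambda\ge\lambda_n,\ \tau\ge0.$$

At $\tau=\tau_n$ the two bounds differ by a factor $O(\log^2n)$. Since (ii) holds simultaneously in the tuning parameters, it covers cross-validation and oracle tuning over $\lambda\ge\lambda_n$ and $\tau\ge0$. We make no claim about smaller $\lambda$. For $d=1$, Theorems 1 and 2 locate the threshold (2) but do not determine the best rate.

Consistency needs much less than polynomial growth.

*Assumption* 3. There is a fixed finite function $\bar V$, with $\log\bar V(r)=o(r)$, such that $V(r)\le\bar V(r)$ for all $r\ge1$.

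**Theorem 4.** *Under Assumptions 1 and 3, if $K_2$ is sufficiently large and $\tau\to0$ sufficiently slowly, then $\|\hat\Sigma_{\lambda_n,\tau}-\Sigma_0\|=O_P(\tau^{1/2})$.*

## 3. Tuning parameter selection

Theorem 1 of Rothman (2012) requires $\tau=O(s^{1/2}\lambda_n/\|\Theta_0^{-1}\|_F)$. Under Assumption 2 this forces $\tau=O(\lambda_n)$, because $s\le bp$ and $\|\Theta_0^{-1}\|_F\ge p^{1/2}$. Table 1, which follows from Theorem 3, shows that this whole range is suboptimal when $d\ge3$.

Table 1. *Exponent $\alpha$ in the worst-case spectral norm error $\lambda_n^\alpha$, ignoring logarithmic factors. Zero indicates inconsistency*

| Barrier | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| $\tau=O(\lambda_n^2)$, at best | 1/2 | 1/4 | 0 | 0 | 0 |
| $\tau=O(\lambda_n)$, at best | 1/2 | 3/8 | 1/4 | 1/8 | 0 |
| $\tau=\tau_n$, attained and optimal | 1/2 | 2/5 | 1/3 | 2/7 | $2/(d+2)$ |

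Neither $d$ nor $b$ needs to be known. Let $\tilde\Theta$ be obtained by soft thresholding the off-diagonal entries of $R$ at $\lambda_n$. Choose $\tau$ to minimize $\|\hat\Theta_{\lambda_n,\tau}-\tilde\Theta\|$ among the powers of two in $[\lambda_n^2,1]$. When $|R-\Theta_0|_\infty\le\lambda_n$, we have $\|\tilde\Theta-\Theta_0\|\le2b\lambda_n$. The selected estimator then has error within $4b\lambda_n$ of the best on the grid, so it attains the rate $\tau_n^{1/2}$.

## Appendix

### Proofs of the main results

Put $\mathcal E=R-\Theta_0$, which has zero diagonal. For every $\tau\ge0$, the unique minimizer in (1) is characterized by

$$\hat\Theta=\Theta_0+Z-W,\qquad W=\lambda\Gamma-\mathcal E,\qquad \hat\Theta\succeq0,\quad Z\succeq0,\quad\hat\Theta Z=\tau I,\tag{A1}$$

where $\Gamma$ is a symmetric subgradient of $\Theta\mapsto|\Theta^-|_1$ at $\hat\Theta$. Suppose the variables are split into blocks with $|r_{ij}|\le\lambda$ between blocks. Then the direct sum of the blockwise solutions satisfies (A1), so the problem separates.

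In Lemma A1 and the proof of Theorem 1, $C$ denotes absolute constants, $F=f(\Theta_0)$ and $G=\tau^{1/2}F^{-1}$. Thus $0\prec G\preceq I$ and $F=\Theta_0+\tau^{1/2}G$. The lemma uses the conjugation method of Combes & Thomas (1973), with the square-root dependence on the spectral gap found by Barbaroux et al. (1997).

**Lemma A1.** *There is an absolute constant $c\in(0,1)$ such that the following holds for $0<\tau\le1$ and $\nu=c\tau^{1/4}\|\Theta_0\|^{-1/2}$. If $\Psi=\mathrm{diag}(\psi_1,\ldots,\psi_p)$ is real and $|\psi_i-\psi_j|\le\nu$ whenever $\theta_{0ij}\ne0$, then $\|e^{\Psi}Ge^{-\Psi}-G\|\le1/5$.*

*Proof.* Let $H=\tau^{-1/2}\Theta_0$, so that $\nu^2\|H\|=c^2$ and $\nu\le c$. Bernstein's inequality states that a trigonometric sum $h$ with frequencies in $[-\nu,\nu]$ satisfies $\sup|h'|\le\nu\sup|h|$ on the real line. Apply it repeatedly to $s\mapsto u^*e^{\mathrm is\Psi}He^{-\mathrm is\Psi}w$ for unit vectors $u,w$. This shows that the $k$-fold commutator of $\Psi$ with $H$ has norm at most $\nu^k\|H\|$. Taylor expansion then gives

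$$\|e^{z\Psi}He^{-z\Psi}-H-z(\Psi H-H\Psi)\|\le c^2|z|^2\qquad(z\in\mathbb C,\ |z|\le1/c).$$

Let $J=H+I$. For $z=\pm\mathrm i/c$ the conjugated matrix is nonnegative definite, so $\pm\mathrm i(\Psi H-H\Psi)\preceq cJ$. Taking $z=1$, we find that $Y=e^\Psi He^{-\Psi}-H$ satisfies $\|J^{-1/2}YJ^{-1/2}\|\le2c$.

On the two rays $z=-1+ue^{\pm\mathrm i\pi/4}$, $u\ge0$, we have $|x-z|\ge2^{-1/2}\max(x+1,u)$ for all $x\ge0$. Hence

$$\|J(H-zI)^{-1}\|\le2^{1/2},\qquad\|J^{1/2}(H-zI)^{-1}\|^2\le2/\max(1,u).$$

For small $c$, the Neumann series gives

$$\|(H+Y-zI)^{-1}-(H-zI)^{-1}\|\le Cc/\max(1,u).$$

Now $G=\gamma(H)$ and $e^\Psi Ge^{-\Psi}=\gamma(H+Y)$, where $\gamma(z)=\{(z^2+4)^{1/2}-z\}/2$. This function is analytic off $\pm\mathrm i[2,\infty)$, and $|\gamma(z)|\le C/(1+|z|)$ on the closed sector between the rays. Cauchy's formula along the rays yields $\|\gamma(H+Y)-\gamma(H)\|\le Cc$. Choose $c$ small. □

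*Proof of Theorem* 1. The problem separates over components of the graph, so we may assume that the graph is connected.

*Step* 1: *a localized norm.* For each vertex $y$, let $\Phi_y$ be the diagonal matrix with positive entries $\phi_y(i)$ given by

$$\phi_y(i)^2=e^{-\nu\rho(i,y)}\Big/\sum_we^{-\nu\rho(i,w)}.$$

Then $\sum_y\Phi_y^2=I$ and $\phi_y(i)^2\le e^{-\nu\rho(i,y)}$, and Lemma A1 applies with $e^\Psi=\Phi_y^{\pm1}$.

Let $\mathcal N(M)$ be the matrix with entries $\|\Phi_yM\Phi_z\|_F$, and define the norm $\|M\|_*=\|\mathcal N(M)\|$. Inserting $\sum_y\Phi_y^2$ between two factors shows that $\mathcal N(MM')\le\mathcal N(M)\mathcal N(M')$ entrywise. Similarly,

$$|u^{\mathrm T}Mw|\le\sum_{y,z}\|\Phi_yu\|\,\mathcal N(M)_{yz}\,\|\Phi_zw\|.$$

Together with Lemma A1, these facts give

$$\|M\|\le\|M\|_*,\qquad\|MM'\|_*\le\|M\|_*\|M'\|_*,\qquad\max(\|GM\|_*,\|MG\|_*)\le\tfrac65\|M\|_*.\tag{A2}$$

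*Step* 2: *the size of the perturbation.* Let $B_{ij}=\{\min(4\lambda^2,2\lambda|F_{ij}|)\}^{1/2}$. We claim that, for an absolute constant $C_1$,

$$2\|B\|_*\le C_1\lambda V_*.\tag{A3}$$

Let $r_0=\lceil16\nu^{-1}\log(1/\lambda)\rceil$. If $K_1\ge64/c$, then $V(2r_0)\le V_*\le1/\lambda$. Since $V(kr_0)\le V(r_0)^k$, every $i$ satisfies

$$\sum_{j:\rho(i,j)>r_0}e^{-\nu\rho(i,j)/4}\le\sum_{k\ge1}V_*^{k+1}\lambda^{4k}\le2\lambda^2,\qquad\sum_je^{-\nu\rho(i,j)/4}\le2V_*.\tag{A4}$$

Put $w_y=\|\Phi_y\|_F^2$. Then $\mathcal N(B)_{yz}\le2\lambda(w_yw_z)^{1/2}$. Separating the indices $i$ with $\rho(i,y)\le2r_0$ from the others gives

$$\sum_{z:\rho(y,z)\le r_0}w_z=\sum_i\ \sum_{z:\rho(y,z)\le r_0}\phi_z(i)^2\le V_*+2\lambda^2V_*\le2V_*.$$

By the Schur test with weights $w_y^{1/2}$, the part of $\mathcal N(B)$ with $\rho(y,z)\le r_0$ has norm at most $4\lambda V_*$.

Lemma A1 with $\psi_i=\nu\rho(i,j)$ gives $|G_{ij}|\le(6/5)e^{-\nu\rho(i,j)}$, and hence $|F_{ij}|\le Ce^{-\nu\rho(i,j)}$. By the triangle inequality and (A4),

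$$\mathcal N(B)_{yz}^2\le C\sum_{i,j}e^{-\nu\{\rho(y,i)+\rho(i,j)+\rho(j,z)\}}\le CV_*^2e^{-\nu\rho(y,z)/2}.$$

The part of $\mathcal N(B)$ with $\rho(y,z)>r_0$ is therefore symmetric with row sums at most $C\lambda^2V_*$. This proves (A3).

*Step* 3: *a quadratic inequality.* Let $D=\hat\Theta-F$, and suppose that $\|D\|_*\le\tau^{1/2}/2$. We expand the inverse about its target, as Ravikumar et al. (2011) did for the graphical lasso. Subtracting $F-\tau F^{-1}=\Theta_0$ from $\hat\Theta-\tau\hat\Theta^{-1}=\Theta_0-W$ gives

$$D+GDG+W=Q,\qquad Q=\tau^{1/2}\sum_{k\ge2}(-\tau^{-1/2}GD)^kG.\tag{A5}$$

By (A2), $\|Q\|_*\le5\tau^{-1/2}\|D\|_*^2$. Since $|W_{ij}|\le2\lambda$ and $W_{ij}\hat\theta_{ij}\ge0$,

$$W_{ij}D_{ij}\ge-2\lambda\min(|D_{ij}|,|F_{ij}|)\ge-D_{ij}^2/4-B_{ij}^2.$$

Fix $y,z$ and write $\tilde M=\Phi_yM\Phi_z$. We have $\langle\tilde D,G\tilde DG\rangle\ge0$ and $\|G\|\le1$, so Lemma A1 gives

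$$\langle\tilde D,\Phi_yGDG\Phi_z\rangle=\langle\tilde D,(\Phi_yG\Phi_y^{-1})\tilde D(\Phi_z^{-1}G\Phi_z)\rangle\ge-\tfrac{11}{25}\|\tilde D\|_F^2.$$

Multiply (A5) by $\Phi_y$ on the left and $\Phi_z$ on the right, and take the inner product with $\tilde D$. The result is

$$\|\tilde D\|_F^2/4\le\|\tilde B\|_F^2+\|\tilde D\|_F\|\tilde Q\|_F.$$

Hence $\mathcal N(D)\le2\mathcal N(B)+4\mathcal N(Q)$ entrywise, and

$$\|D\|_*\le C_1\lambda V_*+20\tau^{-1/2}\|D\|_*^2.\tag{A6}$$

*Step* 4: *continuity.* Replace $(\mathcal E,\lambda)$ in (1) by $(s\mathcal E,s\lambda)$, where $0\le s\le1$, and let $D_s$ be the solution minus $F$. Then $D_0=0$. Up to a constant, the objective is a fixed strongly convex function plus $s$ times a convex Lipschitz function, so $D_s$ is continuous in $s$.

The two properties of $W$ used in Step 3 hold for every $s$. Thus (A6) holds for $D_s$ whenever $\|D_s\|_*\le\tau^{1/2}/2$. If $K_1\ge100C_1$, then (2) and (A6) exclude the value $\|D_s\|_*=2C_1\lambda V_*$. Therefore $\|D_1\|\le\|D_1\|_*<2C_1\lambda V_*$, which proves (i).

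Part (ii) follows because $\|F-\Theta_0\|\le\tau^{1/2}$ and $F\succeq\tau^{1/2}I$. It implies $\|Z\|\le2\tau^{1/2}$, so each row of $Z$ has squared length at most $4\tau$. If $\theta_{0ij}=0\ne\hat\theta_{ij}$, then (A1) gives $|Z_{ij}|\ge\lambda/2$. This proves (iii). □

The proof of Theorem 2 uses three lemmas. The first certifies that a proposed matrix is close to the estimator.

**Lemma A2.** *Let $\tau\ge0$ and $|\mathcal E|_\infty\le\eta\lambda$ with $\eta\le1/2$. Let $U$ be symmetric and $F=f(\Theta_0-U)$. Then $\|\hat\Theta-F\|_F^2\le\sum_{i,j}c_{ij}$, where each $c_{ij}$ may be any applicable one of*

(a) $(|U_{ij}|+2\lambda)^2$;

(b) $\{|U_{ij}-\lambda\,\mathrm{sign}(F_{ij})|+\eta\lambda\}^2$, *if $i\ne j$ and $F_{ij}\ne0$*;

(c) $4\lambda|F_{ij}|$, *if $i\ne j$ and $|U_{ij}|\le\lambda/2$.*

*Proof.* Let $Y=g(\Theta_0-U)$ and $D=\hat\Theta-F$. By (A1), $D=(Z-Y)+(U-W)$. The inner product $\langle Z-Y,D\rangle$ equals $-\tau\,\mathrm{tr}(\hat\Theta^{-1}DF^{-1}D)$ if $\tau>0$, and $-\langle Z,F\rangle-\langle Y,\hat\Theta\rangle$ if $\tau=0$. Both are nonpositive, so $\|D\|_F^2\le\sum_{i,j}(U-W)_{ij}D_{ij}$.

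It suffices to bound each term by $(D_{ij}^2+c_{ij})/2$. For (a), use $|W_{ij}|\le2\lambda$. For (b), use $\{\Gamma_{ij}-\mathrm{sign}(F_{ij})\}D_{ij}\ge0$. For (c), use $(U-W)_{ij}\hat\theta_{ij}\le0$ and $|(U-W)_{ij}|\le2\lambda$. □

**Lemma A3.** *Let $M\succeq0$, let $Q$ be the orthogonal projection onto its null space, and let $s>0$. If $\tau\|M^\dagger\|_\infty^2\le1/4$, then*

$$f(M-sQ)=M+g(s)Q+T,\qquad\|T\|_\infty\le2\tau\|M^\dagger\|_\infty.$$

*Also, $\tau^{1/2}-s/2\le g(s)\le\tau/s$.*

*Proof.* Every nonzero eigenvalue $x$ of $M$ is at least $2\tau^{1/2}$. For such $x$, $g(x)=\sum_{j\ge0}(-1)^j\chi_j\tau^{j+1}x^{-2j-1}$, where $\chi_j$ are the Catalan numbers. Hence $T=\sum_j(-1)^j\chi_j\tau^{j+1}(M^\dagger)^{2j+1}$, and the bound follows from $\sum_j\chi_j4^{-j}=2$. The bounds on $g(s)$ follow from its definition. □

Until the end of the proof of Theorem 2, $C$ and $c$ denote positive constants depending only on $d$. Consider the torus $(\mathbb Z/q\mathbb Z)^d$, which has $N=q^d$ sites. Let $L$ be its Laplacian with edge weights $1/(2d)$, so that $I-L$ is the transition matrix of simple random walk. For $h$ dividing $q$, let $\mathcal S$ be the set of $m=(q/h)^d$ sites whose coordinates are all multiples of $h$. Let $I_{\mathcal S}$ be the coordinate projection onto $\mathcal S$.

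**Lemma A4.** *We have $\|L^\dagger\|_\infty\le Cq^2$ and $\|L^\dagger I_{\mathcal S}\|_\infty\le C(q^2m/N+\omega)$, where $\omega=\log(1+q^2)$ if $d=2$ and $\omega=1$ otherwise. The first bound also holds for the Laplacian of the cube $\{0,\ldots,q-1\}^d$.*

*Proof.* The Fourier mode with integer frequency $\xi\in(-q/2,q/2]^d$ has eigenvalue at least $c\|\xi\|^2/q^2$. Hence

$$|(e^{-sL})_{xy}-N^{-1}|\le N^{-1}\sum_{\xi\ne0}e^{-cs\|\xi\|^2/q^2}\le C(1+s)^{-d/2}e^{-cs/(2q^2)}.$$

Reducing the walk modulo $h$ and applying this bound on the smaller torus gives

$$\sum_{y\in\mathcal S}(e^{-sL})_{xy}\le m/N+C(1+s)^{-d/2}.$$

Now integrate in $L^\dagger_{xy}=\int_0^\infty\{(e^{-sL})_{xy}-N^{-1}\}\,\mathrm ds$, using the second display for $s\le q^2$ and the first for $s>q^2$. This gives

$$\|L^\dagger I_{\mathcal S}\|_\infty\le Cq^2m/N+C\int_0^{q^2}(1+s)^{-d/2}\,\mathrm ds.$$

For $d=1$ the integral is at most $2q\le2q^2m/N$, and for $d\ge2$ it is at most $2\omega$. Taking $h=1$ bounds $\|L^\dagger\|_\infty$. The Laplacian of the cube is that of the torus of side $2q$, restricted to functions invariant under the reflections $x_j\mapsto2q-1-x_j$. □

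*Proof of Theorem* 2. We choose constants in the following order: $a$ large, then $\varepsilon$, $\delta$ and $\lambda_0$ small, each depending on $d$ and on the preceding ones. Let $\eta=1/a$, and let $l_0$ be the least power of two with $l_0^d\ge a^2$. Constants written $C_a$ depend only on $d$ and $a$. Put $t=\lambda+\tau^{1/2}$.

*Step* 1: *two easy cases.* If $\lambda>\lambda_0$, take the $2\times2$ matrix with correlation $\lambda_0/2$. Then $\hat\theta_{12}=0$ and the error is at least $\lambda_0/2$.

If $\lambda\le\lambda_0$ and $t>\delta\lambda^{2/(d+2)}$, then $\tau^{1/2}\ge8\lambda$ and $\lambda^{1/2}t^{(2-d)/4}\le\delta^{-(d+2)/4}t$. Take the $2\times2$ matrix of ones, for which $\|f(\Theta_0)-\Theta_0\|=\tau^{1/2}$. Lemma A2(a) with $U=0$ shows that the error is at least $\tau^{1/2}-4\lambda\ge\tau^{1/2}/2$, which suffices.

From now on, $\lambda\le\lambda_0$ and $t\le\delta\lambda^{2/(d+2)}$.

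*Step* 2: *scales.* If $\tau^{1/2}\ge14\lambda l_0^d$, which we call Case I, let $l$ be the largest power of two with $14\lambda l^d\le\tau^{1/2}$. Otherwise, in Case II, let $l=l_0$. Put $k=l^d$ and $\mu=\lambda k$. In both cases $k\ge a^2$ and $t/C_a\le\mu\le C_at$.

Let $q$ be the largest power of two with $\mu q^2\le\varepsilon$ and $\lambda\mu q^d\le\varepsilon$. Then

$$N=q^d\ge2^{-d}\min\{(\varepsilon/\mu)^{d/2},\ \varepsilon/(\lambda\mu)\}.\tag{A7}$$

Since $\mu\le C_a\delta\lambda^{2/(d+2)}$, a small $\delta$ ensures that $q$ exists and that $N/k=\lambda N/\mu\ge1/\varepsilon$.

Let $m$ be the largest power of $2^d$ with $2a^3m^2\le Nk$, and put $\beta=a^3\lambda m$. For small $\varepsilon$,

$$k\le m\le N,\qquad Nk\le Ca^3m^2,\qquad2\beta m\le\mu N,\qquad\beta^2\le a^3\lambda\mu N.\tag{A8}$$

Take $L$ and $\mathcal S$ as in Lemma A4 with these $q$ and $m$. We have $\beta\omega\le a^{3/2}\varepsilon^{1/2}$; for $d=2$ this uses $\mu N\le\varepsilon$ and $\omega\le\log(1+1/\lambda)\le\lambda^{-1/2}$. Also $\beta q^2m/N\le\varepsilon$. So for small $\varepsilon$,

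$$\mu\|L^\dagger\|_\infty\le1/8,\qquad\beta\|L^\dagger I_{\mathcal S}\|_\infty\le1/8.\tag{A9}$$

Write a vector on the torus as $u=\bar u1+u'$ with $u'\perp1$. Since $\|I_{\mathcal S}L^\dagger I_{\mathcal S}\|\le\|L^\dagger I_{\mathcal S}\|_\infty$, (A9) implies

$$\beta\|I_{\mathcal S}u'\|^2\le u^{\mathrm T}Lu/8.\tag{A10}$$

*Step* 3: *the population matrix.* Divide the torus into cubes of side $l$, called cells. Let $P$ be the projection that averages over each cell, and let $P_{\mathcal S}=1_{\mathcal S}1_{\mathcal S}^{\mathrm T}/m$. Let $v_x=a$ on $\mathcal S$ and $v_x=1$ elsewhere, and put $\Lambda=\mathrm{diag}(v)^{-1}$. Define

$$A_0=\Lambda(L+\mu I-\beta I_{\mathcal S})\Lambda.$$

By (A8) and (A10), $\beta\|I_{\mathcal S}u\|^2\le\mu N\bar u^2+u^{\mathrm T}Lu/4$, so $A_0\succeq0$.

In Case I let $A_1$ be the direct sum of the Laplacians of the cells. In Case II let $A_1=kP$. Let $A_2$ be the diagonal matrix for which every diagonal entry of $A_0+2A_1+2A_2$ equals 5. Its diagonal entries are at least $1/2$.

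Place five variables at each site. On $\mathbb R^5$, let $\Pi_0$ have all entries $1/5$, and let

$$(\Pi_j)_{\alpha\alpha'}=\tfrac25\cos\{2\pi j(\alpha-\alpha')/5\}\qquad(j=1,2).$$

These are mutually orthogonal projections with sum $I$. The entrywise sign of $\Pi_1$ is the circulant matrix with first row $(1,1,-1,-1,1)$, so

$$\mathrm{sign}(\Pi_1)=\Pi_0+(1+\sqrt5)\Pi_1+(1-\sqrt5)\Pi_2.\tag{A11}$$

Set $\Theta_0=\sum_{j=0}^2A_j\otimes\Pi_j$. This is a correlation matrix of order $5N\le5\lambda^{-d/2}$. Correlated variables lie at sites differing by at most $l_0$ in each coordinate, so $V(r)\le b_0r^d$ with $b_0=5(3l_0)^d$.

*Step* 4: *an approximate solution.* Let $U=\sum_jU_j\otimes\Pi_j$, where

$$U_0=\mu\Lambda P\Lambda+(\lambda/a)vv^{\mathrm T}-a\lambda mP_{\mathcal S},\qquad U_1=(1+\sqrt5)\mu P,\qquad U_2=(1-\sqrt5)\mu P.$$

The last two terms of $U_0$ cancel on $\mathcal S\times\mathcal S$, and it follows that $|U|_\infty\le3\lambda$. We have $F=f(\Theta_0-U)=\sum_jF_j\otimes\Pi_j$ with $F_j=f(A_j-U_j)$.

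To compute $F_0$, write

$$A_0-U_0=H-(\lambda/a)vv^{\mathrm T},\qquad H=\Lambda(L+M)\Lambda,\qquad M=\mu(I-P)-\beta(I_{\mathcal S}-P_{\mathcal S}).$$

Here $M1=0$, and (A10) gives $L+M\succeq7L/8$. Thus $H\succeq0$, and its null space has projection $Q=vv^{\mathrm T}/\|v\|^2$, with $\|Q\|_\infty\le a$.

By (A9), $\|L^\dagger M\|_\infty\le1/2$. The Neumann series on $1^\perp$ then gives $\|(L+M)^\dagger\|_\infty\le Cq^2$. Since

$$H^\dagger=(I-Q)\Lambda^{-1}(L+M)^\dagger\Lambda^{-1}(I-Q),$$

we obtain $\|H^\dagger\|_\infty\le C_aq^2$. In addition, $A_2-U_2\succ0$ with $\|(A_2-U_2)^{-1}\|_\infty\le4$. In Case I, $A_1$ has null projection $P$ and $\|A_1^\dagger\|_\infty\le Cq^2$.

Because $\tau\le C_a\mu^2$, we have $\tau q^4\le C_a\varepsilon^2$, so Lemma A3 applies to these three matrices. It gives

$$F_0=H+T_0,\qquad F_1=A_1'+\gamma P+T_1,\qquad F_2=A_2+(\sqrt5-1)\mu P+T_2,\tag{A12}$$

where $T_0$ includes the term $g(\lambda\|v\|^2/a)Q$. In Case I, $A_1'=A_1$ and $\gamma=g\{(1+\sqrt5)\mu\}\ge12\mu$. In Case II the formula for $F_1$ holds by direct calculation, with $A_1'=\tau^{1/2}I$, $T_1=0$ and

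$$\gamma=f\{k-(1+\sqrt5)\mu\}-\tau^{1/2}\ge12\mu.$$

In both cases, for small $\varepsilon$,

$$\max_j\|T_j\|_\infty\le C_a\tau q^2+a^2\tau/(\lambda N)\le C_a\varepsilon\mu\le\mu/a^2.\tag{A13}$$

*Step* 5: *comparison with the estimator.* Call an ordered pair of sites $(x,y)$ exceptional if any of the following holds:

- the sites are equal or adjacent;
- both lie in $\mathcal S$, or they share a cell and one lies in $\mathcal S$;
- $|(T_j)_{xy}|>\lambda$ for some $j$.

By (A13), the number of exceptional pairs is at most

$$(2d+1)N+(m^2+2mk)+3Nk/a^2\le CNk/a^2.$$

We apply Lemma A2 to the $5\times5$ block of each pair. For exceptional pairs, choice (a) contributes at most $C\lambda^2Nk/a^2$ in total.

For a nonexceptional pair in one cell, (A12) gives

$$|(F_0)_{xy}|\le2\lambda,\qquad(F_1)_{xy}\ge11\lambda,\qquad|(F_2)_{xy}|\le\sqrt5\lambda.$$

Every entry of $\Pi_1$ exceeds $0.12$ in modulus, and $11\times0.12>2/5+2\sqrt5/5$. So this block of $F$ has sign pattern $\mathrm{sign}(\Pi_1)$. By (A11), the same block of $U$ is $\lambda\,\mathrm{sign}(\Pi_1)+(\lambda/a)\Pi_0$. There are at most $Nk$ such pairs, and choice (b) contributes at most $C\lambda^2Nk/a^2$.

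For a nonexceptional pair in different cells, the entries of $U$ are at most $\lambda/5$ in modulus, and the block of $F$ is $\sum_j(T_j)_{xy}\Pi_j$. By (A13), choice (c) contributes at most $C\lambda N\mu/a^2=C\lambda^2Nk/a^2$.

Adding these bounds and using (A8) yields

$$\|\hat\Theta-F\|_F\le Ca^{1/2}\lambda m,$$

where $C$ does not depend on $a$. On the other hand, $\mu\le\lambda m$, so

$$\|F-\Theta_0\|\ge\|F_0-A_0\|=\|a\lambda mP_{\mathcal S}-\mu\Lambda P\Lambda+T_0\|\ge(a-2)\lambda m.$$

Choose $a$ so that $a-2-Ca^{1/2}\ge1$. Then

$$\|\hat\Theta-\Theta_0\|\ge\lambda m\ge(\lambda\mu N)^{1/2}/C_a.$$

By (A7), this is at least a positive constant times $\min\{1,\lambda^{1/2}t^{(2-d)/4}\}$. Finally, $t\le\lambda^{2/(d+2)}$ implies $\tau^{1/2}\le\lambda^{1/2}t^{(2-d)/4}$, which completes the proof. □

*Proof of Theorem* 3. Under Assumption 1 the variances are bounded above and below, and the products $X_{(i)}X_{(j)}$ are uniformly subexponential. The exponential inequality for their averages and a union bound show that, with probability tending to one, both $|S-\Sigma_0|_\infty$ and $|R-\Theta_0|_\infty$ are at most $\eta\lambda_n/3$, provided $K_2$ is large. We work on this event. Since $\|\Theta_0\|\le V(1)$ is bounded,

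$$\hat\Sigma_{\lambda,\tau}-\Sigma_0=(S^+)^{1/2}(\hat\Theta_{\lambda,\tau}-\Theta_0)(S^+)^{1/2}+O(\lambda_n)\tag{A14}$$

in spectral norm, with a remainder that does not depend on $(\lambda,\tau)$.

For (i), Assumption 2 bounds $V_*$ by a constant times $\tau^{-d/4}\log^d(1/\lambda_n)$. Thus (2) holds for all $\tau\in[\tau_n,1]$ when $K_3$ is large. Apply Theorem 1(ii) and (A14).

For (ii), consider all the matrices constructed in the proof of Theorem 2 for $\lambda\ge\lambda_n$ and $\tau\ge0$. Apart from the two $2\times2$ matrices, each is determined by its case, by the powers of two $l,q,m$, and by $\lambda$, on which it depends affinely. They therefore lie on $O(\log^3n)$ line segments of matrices with entries in $[-1,1]$. Hence some subfamily of size $O(\lambda_n^{-1}\log^3n)$ approximates each of them entrywise to within $\eta\lambda_n/3$. The orders of its members sum to

$$O(\lambda_n^{-1-d/2}\log^3n)=o\{n^{(d+3)/4}\}.$$

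Let $\Theta'$ be their direct sum, padded to order $p$ with an identity matrix, and put

$$\Sigma_0=\Theta_0=(1-\eta\lambda_n/3)\Theta'+(\eta\lambda_n/3)I\succ0.$$

For every $\lambda\ge\lambda_n$ and $\tau\ge0$, problem (1) separates over the blocks. In one block, $R$ is entrywise within $\eta\lambda$ of the matrix that Theorem 2 assigns to $(\lambda,\tau)$. That matrix differs from the corresponding block of $\Theta_0$ by $O(\lambda_n)$ in spectral norm, since both have at most $b_0$ nonzero entries per row. Hence

$$\|\hat\Theta_{\lambda,\tau}-\Theta_0\|\ge c_0\ell_d(\lambda,\tau)-O(\lambda_n).$$

By (3), $\ell_d(\lambda,\tau)$ is at least a constant times $\lambda_n^{2/(d+2)}$ when $\lambda_n\le\lambda\le1$, so it dominates the remainder. When $\lambda>1$, the first matrix of Step 1 gives an error bounded below by a positive constant. In that range $\ell_d\le1$, and we read the two lower bounds in (ii) separately, each being implied by this constant bound. The claim now follows from (A14). □

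*Proof of Theorem* 4. We have $\|\Theta_0\|\le\bar V(1)$. For each fixed $\tau\in(0,1]$, Assumption 3 gives $\log V_*=o\{\log(1/\lambda_n)\}$, so $\lambda_nV_*\to0$. Since $V_*$ is nonincreasing in $\tau$, condition (2) holds for all large $n$ if $\tau\to0$ slowly enough. Apply Theorem 1(ii) and (A14). □
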